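# Control Energy Limitations for Nonlinear and Time-Varying Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasqualetti, Zampieri, and Bullo showed that a diagonalizable linear network with $m$ control nodes and $d$ eigenvalues of modulus at most $\mu<1$ needs a worst-case control energy of order at least $\mu^{-2d/m}$. We extend this limitation to networks with an additional $\varepsilon$-Lipschitz, possibly time-varying, nonlinearity. We assume that $\mu+\varepsilon<1$, and that the $d$ fast modes are either not driven by the other modes or separated from them by a gap larger than $2\varepsilon$. The other modes may be unstable. We prove that (i) the linear bound persists, at any rate slightly above $\mu+\varepsilon$, for inputs that depend continuously on the target, (ii) it fails for arbitrary inputs, for which a bound with half the exponent holds for all but an exponentially small fraction of the targets in the fast subspace, and (iii) the constant $2$ in the gap condition is optimal. For weak nonlinearities and real spectra whose stable moduli stay away from $0$ and $1$, we determine the least possible control energy up to polynomial factors.

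## I. Introduction

A large network with few control nodes can be controllable and still require a prohibitive input energy. The basic quantitative statement of this fact is the main theorem of [1]. Let $x(t+1)=Ax(t)+B_{\mathcal K}u(t)$ have $m$ control nodes, let $V$ diagonalize $A$, and let $d\ge1$ eigenvalues of $A$ have modulus at most $\mu<1$. Then the controllability Gramian satisfies, for every horizon $T$,

$$
\lambda_{\min}(\mathcal W_{\mathcal K,T})\le \operatorname{cond}^2(V)\,\frac{\mu^{2(\lceil d/m\rceil-1)}}{1-\mu^2}. \tag{1}
$$

Power grids and epidemics, which motivate (1), are nonlinear. Linearization does not show that they obey a similar limitation, because exponentially large inputs can take the state far from equilibrium. This paper proves global limitations for nonlinear networks and shows that their exponents are optimal.

**Related work** For linear time-invariant dynamics, (1) has been refined in several ways. Olshevsky [2] exploits the clustering of the eigenvalues. Bounds based on rational functions and on the input normal form appear in [3]–[5]. The roles of centrality and diameter are studied in [6], [7], and asymptotic energy exponents in [8]; see also the surveys [9], [10]. These results rest on the Gramian of a fixed pair of matrices. Time variation is known to reduce the control energy substantially [11]. We are not aware of a counterpart of (1) for nonlinear networks.

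Several of our tools come from other fields. The Borsuk–Ulam argument is that of the theory of continuous nonlinear widths [12], and the link between Lipschitz parametrizations and entropy is developed in [13]. Entropy is used to disprove exact controllability of a partial differential equation in [14]. Our cone inequality is a discrete-time version, with inputs, of the one behind the sharp gap condition for inertial manifolds [15], [16]. Covering with singular values goes back to [17]. We use Gaussian functional covering numbers [18], whose monotonicity under contractions parallels a theorem of Mourtada [19].

**Paper contributions** First, we remove linearity and time invariance from (1). Under the separation assumption of Section II, the bound holds for every control law that is continuous in the target (Theorem 3.1). For linear networks we recover (1) with the same constant.

Second, we treat arbitrary control laws by bounding the volume of the reachable set (Theorem 3.2). Order the eigenvalues by increasing modulus, and let

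$$
\beta_i:=\min\{1,|\lambda_i|\}^{-2(\lceil i/m\rceil-1)},\qquad
\beta_{\max}:=\max_i\beta_i,\qquad
\beta_{\rm geo}:=\max_d\,(\beta_1\cdots\beta_d)^{1/d}. \tag{2}
$$

The exponential term in (1), optimized over $\mu$, gives the energy $\beta_{\max}$. For weak nonlinearities, our bound replaces it with $\beta_{\rm geo}$. This is essentially $\sqrt{\beta_{\max}}$ when all moduli are equal.

Third, we show that these results are tight (Section IV). For every real nonzero spectrum with at least $m$ stable eigenvalues, we construct time-invariant networks that attain $\beta_{\max}$ with a continuous law and $\beta_{\rm geo}$ with a general law, up to factors polynomial in $n/m$ and $1/\varepsilon$. Thus (1) is false for nonlinear networks without continuity. Moreover, exponential improvements of (1) due to eigenvalue clustering do not survive weak nonlinearities.

We do not improve the known bounds for exactly linear time-invariant networks.

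**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The canonical vectors are $e_i$, and $r_+:=\max\{r,0\}$. We set $0^0=1$ and $1/0=\infty$.

## II. Nonlinear Network Model and Preliminary Results

Consider a network with $n$ nodes and dynamics

$$
x(t+1)=Ax(t)+g_t(x(t))+B_{\mathcal K}u(t),\qquad x(0)=0. \tag{3}
$$

The columns of $B_{\mathcal K}$ are the canonical vectors of the $m$ control nodes $\mathcal K$. The matrix $A$ is real and diagonalizable, with a possibly complex eigenvector matrix $V$ and eigenvalues ordered as $|\lambda_1|\le\dots\le|\lambda_n|$. Let $\kappa:=\operatorname{cond}(V)$, and define on $\mathbb R^n$ the inner product norm

$$
|x|:=\|V\|\,\|V^{-1}x\|,\qquad\text{so that}\qquad \|x\|\le|x|\le\kappa\|x\|.
$$

We assume that $|g_t(x)-g_t(x')|\le\varepsilon|x-x'|$ for all $t,x,x'$. For normal $A$ we take $V$ unitary, and the two norms coincide.

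The energy of an input is $\sum_{t<T}\|u(t)\|^2$. A *control law* assigns to each target $x_{\rm f}$ with $\|x_{\rm f}\|\le1$ an input for which $x(T)=x_{\rm f}$. Let $\mathrm E_T$ be the infimum, over all control laws, of the worst-case energy. Let $\mathrm E_T^{\rm c}\ge\mathrm E_T$ be the same infimum over laws that are continuous in $x_{\rm f}$. An empty infimum is $\infty$. If $g_t=0$, the minimum energy law is linear, and both quantities equal $\lambda_{\min}^{-1}(\mathcal W_{\mathcal K,T})$.

Fix $\mu\ge|\lambda_1|$. Let $d$ be the number of eigenvalues of modulus at most $\mu$, counted with multiplicity, and let $k:=\lceil d/m\rceil$. Let $\mathcal S\subseteq\mathbb R^n$ be the associated $d$-dimensional invariant subspace, which we call *fast*, and let $\Pi$ be the spectral projection onto $\mathcal S$.

The real invariant subspaces of distinct moduli are orthogonal for $|\cdot|$. On the one of modulus $r$, the matrix $A$ is $r$ times an isometry. In particular, $\Pi$ is an orthogonal projection.

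**Assumption 1 (Separation of the fast modes)** One of the following conditions holds.

- (a) $\Pi g_t(x)=\Pi g_t(\Pi x)$ for all $t$ and $x$, and $\rho:=\mu+\varepsilon<1$. In this case $\Gamma:=\kappa^2/(1-\rho^2)$.
- (b) $d<n$, and there is $\eta>0$ with $|\lambda_{d+1}|-\mu\ge2(\varepsilon+\eta)$ and $\rho:=\mu+\varepsilon+\eta<1$. In this case $\Gamma:=\kappa^2\rho/\eta$.

The identity in (a) is automatic if $g_t=0$ or if $d=n$. Condition (b) allows the nonlinearity to couple all modes.

We index time backward from the horizon:

$$
x_j:=x(T-j),\qquad y_j:=\Pi x_j,\qquad u_j:=u(T-1-j),\qquad j\ge0.
$$

States, inputs, and the maps $g_t$ are set to zero at negative times. The prefix $\Delta$ denotes the difference between the values produced by two inputs.

**Lemma 2.1 (Increments of trajectories)** Consider two inputs whose final states lie in $\mathcal S$, and let $j\ge0$. Under Assumption 1(a),

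$$
|\Delta y_j|\le\kappa\sum_{l\ge j}\rho^{l-j}\|\Delta u_l\|. \tag{4}
$$

Under Assumption 1(b),

$$
|\Delta y_0|^2+\rho\eta\sum_{l\ge0}\rho^{2l}|\Delta x_{l+1}|^2\le\Gamma\sum_{l\ge0}\rho^{2l}\|\Delta u_l\|^2, \tag{5}
$$

$$
|\Delta x_j|^2\le2|\Delta y_j|^2+\Gamma\sum_{l<j}\rho^{-2(j-l)}\|\Delta u_l\|^2. \tag{6}
$$

*Proof:* Under (a) we have $|\Delta y_l|\le\rho|\Delta y_{l+1}|+\kappa\|\Delta u_l\|$, which gives (4).

Under (b), let $\delta:=\varepsilon+\eta$, $z_l:=x_l-y_l$, and $b:=\Delta x_l-A\Delta x_{l+1}$. Since $\mu=\rho-\delta$ and $|\lambda_{d+1}|\ge\rho+\delta$,

$$
\begin{aligned}
|\Delta y_l|&\le(\rho-\delta)|\Delta y_{l+1}|+|\Pi b|,\\
(\rho+\delta)|\Delta z_{l+1}|&\le|\Delta z_l|+|(I-\Pi)b|,\\
|b|&\le\varepsilon|\Delta x_{l+1}|+\kappa\|\Delta u_l\|.
\end{aligned}
$$

Squaring each line and applying the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
|\Delta y_l|^2&\le\rho(\rho-\delta)|\Delta y_{l+1}|^2+(\rho/\delta)|\Pi b|^2,\\
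|\Delta z_l|^2&\ge\rho(\rho+\delta)|\Delta z_{l+1}|^2-(\rho/\delta)|(I-\Pi)b|^2,\\
|b|^2/\delta&\le\varepsilon|\Delta x_{l+1}|^2+\kappa^2\|\Delta u_l\|^2/\eta .
\end{aligned}
$$

Hence $Q_l:=|\Delta y_l|^2-|\Delta z_l|^2$ satisfies

$$
Q_l\le\rho^2Q_{l+1}-\rho\eta|\Delta x_{l+1}|^2+\Gamma\|\Delta u_l\|^2 .
$$

Multiply by $\rho^{2l}$ and sum over $l<j$. Both final states lie in $\mathcal S$, so $Q_0=|\Delta y_0|^2$ and

$$
|\Delta y_0|^2+\rho\eta\sum_{l<j}\rho^{2l}|\Delta x_{l+1}|^2\le\rho^{2j}Q_j+\Gamma\sum_{l<j}\rho^{2l}\|\Delta u_l\|^2 .
$$

For $j\ge T$ we have $Q_j=0$, which proves (5). For every $j$ the right side is nonnegative. This proves (6), because $|\Delta x_j|^2=2|\Delta y_j|^2-Q_j$. ∎

We measure reachable sets by covering them with Gaussians. For a subset $X$ of a finite-dimensional Euclidean space $H$, let $\gamma(X)$ be the infimum of $\nu(H)$ over all Borel measures $\nu$ such that

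$$
\int e^{-|x-v|^2/2}\,d\nu(v)\ge1\qquad\text{for all }x\in X .
$$

**Lemma 2.2 (Gaussian covering numbers)** The following statements hold.

- (i) If $|x|\le r$ on $X$, then $\gamma(X)\le e^{r^2/2}$.
- (ii) If $X$ is measurable, then $\operatorname{vol}(X)\le(2\pi)^{\dim H/2}\gamma(X)$.
- (iii) Let $P:\Omega\to H$ and $P':\Omega\to H'$ be maps from a set $\Omega$ into Euclidean spaces, and let $C\succeq I$ be self-adjoint on $H'$. If $|C^{-1/2}\Delta P'|\le|\Delta P|$ for every pair of points of $\Omega$, then $\gamma(P'(\Omega))\le\sqrt{\det C}\,\gamma(P(\Omega))$.

*Proof:* For (i), place the mass $e^{r^2/2}$ at the origin. For (ii), integrate the defining inequality over $X$.

For (iii) we use Kirszbraun's theorem [20]: a 1-Lipschitz map from a subset of $H$ to $H'$ has a 1-Lipschitz extension to $H$. It provides a 1-Lipschitz map $F$ with $F\circ P=C^{-1/2}P'$. Let $\mathcal N$ be the centered Gaussian measure with covariance $C-I$. Then

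$$
\sqrt{\det C}\int e^{-|w-v|^2/2}\,d\mathcal N(v)=e^{-|C^{-1/2}w|^2/2}.
$$

Given $\nu$ admissible for $P(\Omega)$, push it forward by $C^{1/2}F$, convolve with $\mathcal N$, and multiply by $\sqrt{\det C}$. The resulting measure $\nu'$ has mass $\sqrt{\det C}\,\nu(H)$. For each $u\in\Omega$,

$$
\int e^{-|P'(u)-v|^2/2}d\nu'(v)=\int e^{-|F(P(u))-F(v)|^2/2}d\nu(v)\ge\int e^{-|P(u)-v|^2/2}d\nu(v)\ge1 .
$$

Thus $\nu'$ is admissible for $P'(\Omega)$. ∎

## III. Control Nodes and Control Energy in Nonlinear Networks

We begin with the bound that contains (1).

**Theorem 3.1 (Control energy of continuous laws)** Let the network (3) satisfy Assumption 1. For every horizon $T$,

$$
\mathrm E_T^{\rm c}\ge\Gamma^{-1}\rho^{-2(\lceil d/m\rceil-1)} .
$$

*Proof:* Take a continuous law with worst-case energy $E$. On the sphere $\{x_{\rm f}\in\mathcal S:\|x_{\rm f}\|=1\}$, consider the map $x_{\rm f}\mapsto(u_0,\dots,u_{k-2})\in\mathbb R^{m(k-1)}$. Note that $m(k-1)\le d-1$.

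The Borsuk–Ulam theorem [21] states that a continuous map from the $(d-1)$-sphere to $\mathbb R^{d-1}$ takes equal values at some antipodal pair. Hence the inputs of some pair of targets $\pm x_{\rm f}$ satisfy $\Delta u_l=0$ for $l<k-1$. By (4) and the Cauchy–Schwarz inequality in case (a), and by (5) in case (b),

$$
4\le|2x_{\rm f}|^2=|\Delta y_0|^2\le\Gamma\rho^{2(k-1)}\sum_l\|\Delta u_l\|^2\le4\Gamma\rho^{2(k-1)}E .
$$

The statement follows. ∎

For $g_t=0$ we have $\rho=\mu$ and $\Gamma=\operatorname{cond}^2(V)/(1-\mu^2)$, so Theorem 3.1 is exactly (1). Our main result makes no assumption on the control law.

**Theorem 3.2 (Control energy of arbitrary laws)** Let the network (3) satisfy Assumption 1 with $d>m$. Let $\mathcal R_E$ be the set of states of $\mathcal S$ that are reachable at time $T$ with energy at most $E$. For all $T$ and $E>0$,

$$
\frac{\operatorname{vol}(\mathcal R_E)}{\operatorname{vol}\{x\in\mathcal S:\|x\|\le1\}}\le\Big(\frac E{E_0}\Big)^{d/2},\qquad\text{and hence}\qquad \mathrm E_T\ge E_0,
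$$

for each of the following values of $E_0$.

(i) In both cases of Assumption 1,

$$
E_0=\frac{\rho^{-(d/m-1)}}{4e\,\Gamma}.
$$

(ii) In case (a) with $\theta:=2$, and in case (b) with $\eta\ge\varepsilon/2$ and $\theta:=k+\rho/\eta$,

$$
E_0=\frac1{2e\,\theta\,\Gamma}\Big(\prod_{i=1}^d s_i^{-2(\lceil i/m\rceil-1)}\Big)^{1/d},\qquad s_i:=\sqrt{|\lambda_i|^2+\rho^2-\mu^2}.
$$

*Proof:* We may assume $\rho>\mu$, since the remaining case, (a) with $\varepsilon=0$, follows by letting $\varepsilon\downarrow0$. Then $0<s_1\le\dots\le s_d\le\rho$. Let $\Omega$ be the compact set of inputs with energy at most $E$ and final state in $\mathcal S$. All increments below refer to pairs in $\Omega$, and volumes refer to $(\mathcal S,|\cdot|)$. Steps 1–4 prove (ii).

*Step 1: one time step.* Let $M$ be the self-adjoint operator on $\mathcal S$ that multiplies the invariant subspace of modulus $r$ by $\sqrt{r^2+\rho^2-\mu^2}$. Its eigenvalues are $s_1,\dots,s_d$. For $j\ge1$, define $\varphi_j$ by

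$$
y_{j-1}=M\varphi_j+\Pi B_{\mathcal K}u_{j-1}.
$$

Let $c:=0$ in case (a) and $c:=\Gamma$ in case (b). We claim that

$$
|\Delta\varphi_j|^2\le|\Delta y_j|^2+c\sum_{l<j}\rho^{-2(j-l)}\|\Delta u_l\|^2=:Z^2 . \tag{7}
$$

Write $M\Delta\varphi_j=A\Delta y_j+h$, where $h$ is the increment of $\Pi g_{T-j}(x_j)$. In case (a), $|h|\le\varepsilon Z$. In case (b), inequality (6) gives $|h|\le\sqrt2\,\varepsilon Z\le(\varepsilon+\eta)Z$. So $|h|\le(\rho-\mu)Z$ in both cases.

Let $A^*$ be the adjoint of $A$ on $\mathcal S$. For $v\in\mathcal S$ we have $|A^*v|\le\mu|v|$, and therefore

$$
\big(|A^*v|+(\rho-\mu)|v|\big)^2\le|A^*v|^2+(\rho^2-\mu^2)|v|^2=|Mv|^2 .
$$

It follows that $\langle v,M\Delta\varphi_j\rangle\le|Mv|\,Z$. The choice $v=M^{-1}\Delta\varphi_j$ proves (7).

*Step 2: a recursion for covering numbers.* Let $q_l:=1$ for $l\ge k-1$. For $1\le j\le k-1$, let $r_j:=s_{jm+1}$ and $q_{j-1}:=r_jq_j$. Then $q_l\le\rho^{j-l}q_j$ for $l\le j\le k-1$, and

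$$
q_0^d\prod_lq_l^{-m}=\prod_{j=1}^{k-1}r_j^{\,d-jm}. \tag{8}
$$

Fix $\alpha>0$. Define maps from $\Omega$ to $\mathcal S\times\mathbb R^{mj}$ by

$$
\begin{aligned}
P_j&:=\alpha\Big(\frac{y_j}{q_j},\ \Big(\sqrt{\kappa^2+(j-l)c}\;\frac{u_l}{q_l}\Big)_{l<j}\Big), && 0\le j\le k-1,\\
P_j'&:=\alpha\Big(\frac{\varphi_j}{q_j},\ \Big(\sqrt{\kappa^2+(j-1-l)c}\;\frac{u_l}{q_l}\Big)_{l<j}\Big), && 1\le j\le k-1.
\end{aligned}
$$

Inequality (7) and $q_l\le\rho^{j-l}q_j$ give $|\Delta P_j'|\le|\Delta P_j|$.

Next, $P_{j-1}$ is a linear function of $P_j'$. The entries with $l<j-1$ are unchanged, and

$$
\frac{y_{j-1}}{q_{j-1}}=\frac M{r_j}\,\frac{\varphi_j}{q_j}+D\,\frac{\kappa u_{j-1}}{q_{j-1}},\qquad D:=\frac{\Pi B_{\mathcal K}}\kappa .
$$

The operator $D:\mathbb R^m\to(\mathcal S,|\cdot|)$ has norm at most one. Obtain $C_j$ from $M^2/r_j^2$ by replacing its eigenvalues below one with one. The block row $[\,M/r_j\ \ D\,]$ times its adjoint is at most $C_j+DD^*$. Thus $C:=(C_j+DD^*)\oplus I$ satisfies

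$$
|C^{-1/2}\Delta P_{j-1}|\le|\Delta P_j'|\le|\Delta P_j|.
$$

Moreover, $\det C=\det C_j\,\det(I_m+D^*C_j^{-1}D)\le2^m\det C_j$. Lemma 2.2(iii) yields

$$
\gamma(P_{j-1}(\Omega))\le2^{m/2}\Big(\prod_{i=jm+1}^{d}\frac{s_i}{r_j}\Big)\gamma(P_j(\Omega)). \tag{9}
$$

*Step 3: the start of the recursion.* We have

$$
|\Delta y_{k-1}|^2\le c_0\sum_l\|\Delta u_l\|^2/q_l^2 .
$$

In case (a) this follows from (4), with $c_0=\Gamma$. In case (b) it follows from the term $l=k-2$ on the left of (5), with $c_0=\rho\Gamma/\eta$, because $\rho^{l-k+1}\le1/q_l$ for all $l$.

Since $\kappa^2\le\Gamma$, in both cases $c_0+\kappa^2+(k-1)c\le\theta\Gamma$. Therefore

$$
|\Delta P_{k-1}|\le\|\Delta U\|,\qquad U:=\alpha\sqrt{\theta\Gamma}\,(u_l/q_l)_{l<\max\{T,k\}} .
$$

The set $U(\Omega)$ is obtained from a subset of the ball of radius $\alpha\sqrt{\theta\Gamma E}$ by dilating the $l$-th block by $1/q_l\ge1$. By Lemma 2.2(i) and (iii),

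$$
\gamma(P_{k-1}(\Omega))\le\gamma(U(\Omega))\le e^{\alpha^2\theta\Gamma E/2}\prod_lq_l^{-m}. \tag{10}
$$

*Step 4: the volume.* Note that $P_0(\Omega)=(\alpha/q_0)\mathcal R_E$. Combine Lemma 2.2(ii) with (9) and (10). By (8) the factors $r_j$ cancel, and $m(k-1)\le d$, so

$$
\operatorname{vol}(\mathcal R_E)\le(4\pi)^{d/2}\alpha^{-d}e^{\alpha^2\theta\Gamma E/2}\prod_{j=1}^{k-1}\prod_{i=jm+1}^{d}s_i .
$$

The factor $s_i$ occurs $\lceil i/m\rceil-1$ times. With $\alpha^2=d/(\theta\Gamma E)$, the right side equals $(2\pi/d)^{d/2}(E/E_0)^{d/2}$.

The set $\{x\in\mathcal S:\|x\|\le1\}$ contains the unit ball of $(\mathcal S,|\cdot|)$. Since $d\ge2$, that ball has volume $\pi^{d/2}/(d/2)!\ge(2\pi/d)^{d/2}$. This proves (ii).

*Step 5: proof of (i).* From $(d/m-k)(d/m-k+1)\le0$ we obtain

$$
\sum_{i=1}^d(\lceil i/m\rceil-1)=\sum_{j=1}^{k-1}(d-jm)\ge\frac d2\Big(\frac dm-1\Big). \tag{11}
$$

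In case (a), statement (i) follows from (ii), (11), and $s_i\le\rho$.

In case (b), redefine $q_l$, $P_0$, and $U$ using $r_j:=\rho$ and $\theta:=1$. Then (5) gives $|\Delta P_0|\le\|\Delta U\|$ directly, with no restriction on $\eta$. Hence $\gamma(P_0(\Omega))$ is at most the right side of (10). By (8), (11), and the computation of Step 4, the volume ratio is at most $(e\,\Gamma E\rho^{d/m-1})^{d/2}$, which implies (i). ∎

Theorem 3.2 also concerns typical targets. With energy $E_0/4$, at most a fraction $2^{-d}$ of the unit ball of $\mathcal S$ can be reached.

The nonlinearity need not be weak, as the next statement shows.

**Corollary 3.3 (Contracting networks)** Let $x(t+1)=f_t(x(t))+B_{\mathcal K}u(t)$ with $x(0)=0$ and $m<n$. Suppose that each $f_t$ is $\rho$-Lipschitz in the Euclidean norm, with $0<\rho<1$. For every $T$,

$$
\mathrm E_T^{\rm c}\ge(1-\rho^2)\,\rho^{-2(\lceil n/m\rceil-1)},\qquad
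\mathrm E_T\ge\frac{1-\rho^2}{4e}\,\rho^{-(n/m-1)} .
$$

*Proof:* Apply Theorems 3.1 and 3.2(i) with $A=0$, $V=I$, $\mu=0$, $d=n$, and $\varepsilon=\rho$. ∎

**Corollary 3.4 (Number of control nodes for a given energy)** Let Assumption 1 hold with $\rho>0$ and $d>m$. If $\mathrm E_T\le E$ for some $T$, then

$$
m\ge\frac{\log(1/\rho)}{\log(4e\,\Gamma E/\rho)}\,d .
$$

*Proof:* Take logarithms in Theorem 3.2(i). ∎

Thus a main conclusion of [1] survives. For fixed $\rho$ and $\Gamma$, bounded energy requires a number of control nodes proportional to the number of fast modes.

## IV. Networks and Control Laws Attaining the Bounds

### A. Construction of the networks and of the control laws

Let $N:=\lceil n/m\rceil$, and recall the quantities (2).

**Theorem 4.1 (Attainable control energies)** Let $\lambda_1,\dots,\lambda_n$ be real, nonzero, and ordered by increasing modulus, with $m<n$ and $|\lambda_m|\le1$. Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $\mathcal K=\{1,\dots,m\}$, and $0<\varepsilon\le1$. For each of the following bounds there is a time-invariant $\varepsilon$-Lipschitz map $g$ for which it holds at all $T\ge N$:

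- (i) $\mathrm E_T^{\rm c}\le64\,N^3\varepsilon^{-2}\beta_{\max}$;
- (ii) $\mathrm E_T\le2^{14}N^4\varepsilon^{-2}\beta_{\rm geo}$.

In both cases $g(0)=0$, and $g$ depends only on the states of the control nodes.

*Proof:* We take $g$ with zero entries at the control nodes, and write it as a function of their state $w\in\mathbb R^m$. The inputs can impose arbitrary values $w_j:=w(T-j)$ for $0\le j<N$, with $w_j=0$ for $j\ge N$. Indeed, it suffices to set $u_j=w_j-\operatorname{diag}(\lambda_1,\dots,\lambda_m)w_{j+1}$. Then

$$
x(T)=B_{\mathcal K}w_0+\sum_{j=1}^{N-1}A^{j-1}g(w_j),\qquad \sum_j\|u_j\|^2\le4\sum_j\|w_j\|^2. \tag{12}
$$

We always choose $w_0=B_{\mathcal K}^{\mathsf T}x_{\rm f}$.

*Proof of (i).* Let $R:=\sqrt{\beta_{\max}}/\varepsilon\ge1$. Define $\chi:\mathbb R^m\to\mathbb R^m$ by $\chi(0)=0$ and

$$
\chi(v):=\big(\min\{\|v\|,\,2R-\|v\|\}\big)_+\,\frac v{\|v\|}.
$$

This map is 1-Lipschitz. It is the identity for $\|v\|\le R$ and vanishes for $\|v\|\ge2R$.

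Let $F_j\in\mathbb R^{n\times m}$ map $e_i$ to $e_{jm+i}$, or to zero if $jm+i>n$. Set

$$
g(w):=\varepsilon\sum_{j=1}^{N-1}F_j\,\chi(w-4Rje_1),\qquad
w_j:=4Rje_1+\varepsilon^{-1}F_j^{\mathsf T}A^{1-j}x_{\rm f}\quad(1\le j<N).
$$

The summands of $g$ are supported on balls with disjoint interiors, so $g$ is $\varepsilon$-Lipschitz. Also $g(0)=0$.

For $\|x_{\rm f}\|\le1$, the second term of $w_j$ has norm at most $R$. Hence $A^{j-1}g(w_j)=F_jF_j^{\mathsf T}x_{\rm f}$, and (12) gives $x(T)=x_{\rm f}$. The law is affine in $x_{\rm f}$. Since $\|w_j\|\le4NR$, its energy is at most $64N^3R^2$.

*Proof of (ii).* Partition the network into $m$ decoupled stars. Control node $i_0$ has the leaves $i_0+jm$, for $1\le j\le p$, where $p\le N-1$. It suffices to steer each star with energy at most $2^{14}N^4\varepsilon^{-2}\beta_{\rm geo}$ times the squared norm of its target. This is clear if $p=0$.

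Fix a star with $p\ge1$. Let $a_j:=\lambda_{i_0+jm}$ and $\Lambda:=\operatorname{diag}(a_1,\dots,a_p)$. By (12), we need an $\varepsilon$-Lipschitz curve $G:\mathbb R\to\mathbb R^p$ with $G(0)=0$ for which

$$
\sum_{j=1}^p\Lambda^{j-1}G(w_j)=\xi \tag{13}
$$

has a solution with small scalars $w_j$ for every $\xi\in\mathbb R^p$. The idea is to let the cheap recent inputs supply the leading binary digits of the expensive coordinates.

*Step 1: assigning digits.* Let

$$
b_j:=\big\lceil\log_2\max\{1,|a_j|^{1-j}\}\big\rceil,\qquad
L:=\Big\lceil\max_{1\le q\le p}\frac1q\sum_{j\le q}b_j\Big\rceil,\qquad c_j:=(b_j-L)_+ .
$$

For $(j-1)m<i\le jm$ we have $|\lambda_i|\le|a_j|$, so $b_j\le1+\frac12\log_2\beta_i$. Averaging over $i\le qm$ gives

$$
4^L\le16\,\beta_{\rm geo}. \tag{14}
$$

Call a pair $(i,h)$ with $1\le h\le c_i$ a *digit* of leaf $i$. The definition of $L$ gives $\sum_{i\le q}c_i\le\sum_{j\le q}(L-b_j)_+$ for every $q$. Also, $(L-b_i)_+=0$ whenever $c_i>0$. Proceeding in increasing order of $i$, we can therefore assign each digit $(i,h)$ to an index $j<i$, in such a way that the set $J_j$ of digits assigned to $j$ has at most $(L-b_j)_+$ elements.

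*Step 2: decomposing the target.* Let $\xi\in[-1,1]^p$. By repeated bisection,

$$
\xi_i=\sum_{h=1}^{c_i}\sigma_{ih}2^{-h}+2^{-c_i}\tau_i,\qquad \sigma_{ih}\in\{-1,1\},\quad|\tau_i|\le1 .
$$

Thus $\xi=\sum_jv_j$, where

$$
v_j:=2^{-c_j}\tau_je_j+\sum_{(i,h)\in J_j}\sigma_{ih}2^{-h}e_i .
$$

Equation (13) holds if $G(w_j)=\Lambda^{1-j}v_j$ for all $j$.

As the signs and $\tau_j$ vary, $\Lambda^{1-j}v_j$ ranges over at most $2^{(L-b_j)_+}$ segments. All its entries have modulus at most $2^{\min\{b_j,L\}}$. For entry $j$ this holds because $b_j-c_j=\min\{b_j,L\}$. Another entry $i$ can be nonzero only if $i>j$ and $b_j<L$, and then its modulus is at most $|a_i|^{1-j}\le2^{b_j}$.

*Step 3: the curve.* Each of these segments forms with the origin a triangle of perimeter at most $4\sqrt p\,2^{\min\{b_j,L\}}$. Note that $(L-b_j)_++\min\{b_j,L\}=L$. So the triangles of all indices $j$ concatenate to a closed curve through the origin of length at most $4p^{3/2}2^L$.

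Let $W:=4p^{3/2}2^L/\varepsilon$. Let $G$ traverse this curve at constant speed on $[W,2W]$, with $G(W)=G(2W)=0$. Extend $G$ by $G(2w)=2G(w)$ for $w>0$, and by zero for $w\le0$. The extension is $\varepsilon$-Lipschitz.

For $\xi\in[-1,1]^p$, equation (13) now has a solution with all $w_j\in[W,2W]$. For arbitrary $\xi\ne0$, choose an integer $s$ with $\|\xi\|\le2^s<2\|\xi\|$, solve for $2^{-s}\xi$, and multiply the solution by $2^s$. This gives $|w_j|\le4W\|\xi\|$. For $\xi=0$ take $w_j=0$. We also set $w_j=0$ for $j>p$.

By (12) and (14), the energy of the star is at most

$$
4\big(w_0^2+16pW^2\|\xi\|^2\big)\le2^{14}p^4\varepsilon^{-2}\beta_{\rm geo}\,\big(w_0^2+\|\xi\|^2\big).
$$

Summing over the stars completes the proof. ∎

**Example 1 (Failure of the linear bound)** Let $0<\rho<1$. In Theorem 4.1(ii), take $\varepsilon=\rho/(2N)$ and $\lambda_i=\rho-\varepsilon$ for all $i$. The map $x\mapsto Ax+g(x)$ is then $\rho$-Lipschitz. From $\lceil i/m\rceil-1\le(i-1)/m$ we get $\beta_{\rm geo}\le(\rho-\varepsilon)^{-n/m}\le2\rho^{-n/m}$. Hence, for $T\ge N$,

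$$
\mathrm E_T\le2^{17}N^6\rho^{-2}\,\rho^{-n/m}.
$$

By Corollary 3.3, every continuous law for this network needs energy at least $(1-\rho^2)\rho^{-2(N-1)}$. So does every linear network whose matrix has norm at most $\rho$. Continuity therefore cannot be dropped from Theorem 3.1, and the exponent in Theorem 3.2(i) is optimal. □

### B. Tightness for a prescribed spectrum

**Corollary 4.2 (Least control energy of weakly nonlinear networks)** Fix $0<a\le b<1$, and let $\varepsilon_0:=a^2(1-b)/8$. Let $\lambda_1,\dots,\lambda_n$ be real and ordered by increasing modulus, with moduli in $[a,b]\cup[1,\infty)$, $m<n$, and $|\lambda_{m+1}|\le b$. Consider the networks (3) with $m$ control nodes, a normal matrix $A$ with these eigenvalues, and $\varepsilon$-Lipschitz maps $g_t$. There is a constant $C=C(a,b)$ such that the ratios

$$
\frac{\inf\mathrm E_T^{\rm c}}{\beta_{\max}}\qquad\text{and}\qquad\frac{\inf\mathrm E_T}{\beta_{\rm geo}}
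$$

satisfy the following bounds.

- (i) If $\varepsilon=\varepsilon_0/n^2$ and the infima range over all such networks and all $T$, then both ratios lie in $[C^{-1}n^{-4},\,Cn^8]$.
- (ii) If $\varepsilon=\varepsilon_0/N$ and the infima are restricted to networks with $\Pi g_t(x)=\Pi g_t(\Pi x)$ for every $\mu\ge|\lambda_{m+1}|$, then both ratios lie in $[C^{-1},\,CN^6]$.

*Proof:* The networks of Theorem 4.1 satisfy the restriction in (ii), and they give all the upper bounds.

For the lower bounds, let $d_0$ attain the maximum that defines $\beta_{\max}$, respectively $\beta_{\rm geo}$. Both maxima exceed one, so $d_0>m$. In the second case, comparison with the index $d_0-1$ shows that $\beta_{d_0}\ge\beta_{\rm geo}$. In both cases $\beta_{d_0}>1$, and hence $|\lambda_{d_0}|\le b$.

Let $\delta:=4\varepsilon$ in (i) and $\delta:=0$ in (ii). Let $d\ge d_0$ be the first index such that $d=n$ or $|\lambda_{d+1}|-|\lambda_d|>\delta$, and set $\mu:=|\lambda_d|$. Then $\mu\le|\lambda_{d_0}|+n\delta$. Also $\mu\le b$, because $\delta<1-b$.

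Assumption 1(a) holds in (ii), and it holds in (i) if $d=n$. Otherwise, Assumption 1(b) holds with $\eta=\varepsilon$. In all cases $\rho\le\mu+2\varepsilon\le(1+b)/2$. Hence $\Gamma\le\theta\Gamma=O(n^4)$ in (i) and $\Gamma\le\theta\Gamma=O(1)$ in (ii), with constants depending only on $a$ and $b$.

For $i\le d$, let $i':=\min\{i,d_0\}$. Then

$$
s_i^2\le|\lambda_{i'}|^2+2n\delta+4\varepsilon\le|\lambda_{i'}|^2(1+2/N),
\qquad\text{so}\qquad s_i^{-2(\lceil i/m\rceil-1)}\ge e^{-2}\beta_{i'} .
$$

Since $s_d=\rho$, Theorem 3.1 gives $\mathrm E_T^{\rm c}\ge\beta_{\max}/(e^2\Gamma)$. In the second case, the geometric mean of the numbers $\beta_{i'}$, $i\le d$, is at least $\beta_{\rm geo}$. Theorem 3.2(ii) then gives $\mathrm E_T\ge\beta_{\rm geo}/(2e^3\theta\Gamma)$. ∎

### C. Optimality of the gap condition

**Theorem 4.3 (No limitation below the gap $2\varepsilon$)** Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1\le\dots\le\lambda_n$ and $\lambda_n>1$. Suppose that $\lambda_{i+1}-\lambda_i<2\varepsilon$ for all $i$, and let $\mathcal K=\{1\}$. For every $E>0$ there are a horizon $T$ and linear maps $g_t$ of norm at most $\varepsilon$ such that $\mathrm E_T^{\rm c}\le E$.

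*Proof:* Let $\bar\lambda:=(\lambda_i+\lambda_{i+1})/2$. For $q$ consecutive steps, replace the block $\operatorname{diag}(\lambda_i,\lambda_{i+1})$ of $A$ with $\bar\lambda$ times the rotation by $\pi/(2q)$. The perturbation has norm at most $(\lambda_{i+1}-\lambda_i)/2+\bar\lambda\pi/(2q)$, which is below $\varepsilon$ for large $q$.

The transition matrix of these $q$ steps is invertible. It exchanges the coordinate axes $i$ and $i+1$ and preserves the others. Label the axes, and let the labels follow such exchanges.

Run the rounds $i=1,\dots,n$. In round $i$, move axis $i$ to position $1$ and apply an input $v_i$ during one unperturbed step. Then move this axis to position $n$ and wait $t_i$ unperturbed steps. All other inputs are zero.

The final state is $\sum_ic_iv_ie_{\sigma(i)}$ for some permutation $\sigma$. Here $|c_i|$ equals $\lambda_n^{t_i}$ times a positive number that does not depend on $t_1,\dots,t_i$. Choose $t_n,\dots,t_1$, in this order, so that $c_i^2\ge1/E$ for all $i$. The linear law $v_i=(x_{\rm f})_{\sigma(i)}/c_i$ then has energy at most $E$. ∎

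In Theorem 4.3, all but $O(1/\varepsilon)$ of the eigenvalues may equal a given $\mu\in(0,1-\varepsilon)$, and the gap above $\mu$ may be arbitrarily close to $2\varepsilon$. Hence the constant $2$ in Assumption 1(b) cannot be lowered.

## V. Examples of Nonlinear Networks

In both examples, $m<n$ and the initial state is zero.

**Epidemic spreading** Consider the discretized SIS model, which is linearized in [1], here with homogeneous rates:

$$
x(t+1)=(1-h\delta)\,x(t)+h\tau\operatorname{diag}(\mathbf 1-x(t))\,Hx(t)+B_{\mathcal K}u(t).
$$

The matrix $H$ is symmetric and nonnegative, $\delta$ is the curing rate, and $\tau$ is the infection rate. Assume that $\tau\|H\|<\delta$ and $h(\delta+\tau\max_i(H\mathbf 1)_i)<1$. We admit only inputs that keep the state in $[0,1]^n$.

On this cube the Jacobian is

$$
\operatorname{diag}\big((1-h\delta)\mathbf 1-h\tau Hx\big)+h\tau\operatorname{diag}(\mathbf 1-x)H .
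$$

Its norm is at most $\rho:=1-h(\delta-\tau\|H\|)$, the spectral radius of the linearization at the origin. Composing with the projection onto the cube extends the dynamics to a $\rho$-Lipschitz map on $\mathbb R^n$.

The Euclidean unit ball has volume at most $(2\pi e/n)^{n/2}$. By Theorem 3.2(i), applied as in Corollary 3.3, the fraction of the cube that is reachable with energy $E$ is at most

$$
\Big(\frac{8\pi e^2\,E\,\rho^{\,n/m-1}}{n\,(1-\rho^2)}\Big)^{n/2}.
$$

**Recurrent neural network** Let $x(t+1)=H\phi(x(t))+B_{\mathcal K}u(t)$. Here $\phi$ is 1-Lipschitz, for instance the entrywise hyperbolic tangent, and $H$ has singular values $0<s_1\le\dots\le s_n=\rho<1$.

In case (a), Steps 2–4 of the proof of Theorem 3.2 use the dynamics only through (4) and (7). Both hold here with $\mathcal S=\mathbb R^n$, the Euclidean norm, $\kappa=1$, $c=0$, and $M=(HH^{\mathsf T})^{1/2}$, since $M^{-1}H$ is orthogonal. Therefore, whether or not $H$ is diagonalizable,

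$$
\mathrm E_T\ge\frac{1-\rho^2}{4e}\Big(\prod_{i=1}^ns_i^{-2(\lceil i/m\rceil-1)}\Big)^{1/n}.
$$

## VI. Conclusion

Under Assumption 1, the exponential tradeoff between control nodes and control energy holds for nonlinear and time-varying networks. Continuous control laws obey the bound of [1] at the perturbed rate $\rho$. Discontinuous laws can halve the exponent of that bound, and no law can reduce it further. For the weakly nonlinear networks of Corollary 4.2, the two optimal energies are $\beta_{\max}$ and $\beta_{\rm geo}$ up to polynomial factors.

The networks attaining these energies use nonlinearities designed for the purpose. It remains open whether a standard nonlinearity, such as a saturation, can halve the exponent. The optimal polynomial factors and the continuous-time case are also not settled here.
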